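# An Order Condition for VARs Identified with Sign Restrictions on Multiple Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structural vector autoregressions (SVARs) are often set-identified by sign and zero restrictions on several shocks at once. This paper determines when such restrictions can be refuted and when they carry information about a further shock. We attach an integer $\omega$, the order, to any collection of shock-by-shock linear restrictions on impulse responses. In a VAR with $n$ variables, the identified set is non-empty at every covariance matrix if and only if $n\ge\omega$. The restrictions leave the identified set of a further shock unchanged at every covariance matrix if and only if $n\ge\omega+1$. Both results follow from a constructive marriage theorem for orthogonal vectors in convex cones. For a table of signs that tells $n$ shocks apart, with $r_j$ signs on shock $j$, the first condition reduces to $\sum_j2^{1-r_j}=1$. In two familiar schemes for financial shocks, the restrictions on all the other shocks change only the prior. (JEL: C1, C32)

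KEY WORDS: Hall's Theorem, Order Condition, Set-Identified Models, Sign Restrictions, Structural VARs.

## 1 Introduction

Following Faust (1998), Canova and De Nicoló (2002), and Uhlig (2005), sign restrictions have become a standard way to identify SVARs. Many applications restrict several shocks. Some label every shock in the system (Kilian and Murphy, 2012). Others are mainly about one shock and restrict demand, supply, and policy shocks alongside it (Gambetti and Musso, 2017; Furlanetto, Ravazzolo, and Sarferaz, 2019). The simulations of Paustian (2007) and Canova and Paustian (2011) suggest that such auxiliary shocks sharpen inference.

Two questions arise before any data are used. Can the restrictions be met at every reduced form, or do they have testable implications? And do the auxiliary restrictions shrink the identified set of the shock of interest?

For zero restrictions, the first question is answered by the counting rule of Rubio-Ramírez, Waggoner, and Zha (2010, RWZ). For sign restrictions on one shock, Granziera, Moon, and Schorfheide (2018, GMS) derive non-emptiness from Gordan's theorem. GMS also show that the identified set of a response is an interval, estimate it consistently, and construct confidence sets. They suggest that their results extend to several shocks once the rotation vector is replaced by an orthogonal matrix. However, orthogonality is a nonconvex constraint across shocks, and Gordan's theorem does not address it. We show that non-emptiness, the interval property, and consistency can all fail.

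This paper answers both questions with necessary and sufficient conditions. It makes four contributions. First, we define the order $\omega$ of a collection of restrictions and prove that they are irrefutable exactly when $n\ge\omega$. This covers any number of shocks and any mixture of sign, zero, elasticity, and shape restrictions on their responses. Second, we prove that auxiliary restrictions are redundant exactly when $n\ge\omega+1$. In that case single-shock methods apply to the multi-shock model with no loss of identifying information. Third, we give a sequential algorithm that finds an admissible rotation whenever $n\ge\omega$. Fourth, we derive formulas for $\omega$ and apply them to schemes used in practice.

Mathematically, we are given convex cones $K_1,\ldots,K_k$ and ask whether they contain pairwise orthogonal nonzero vectors under every inner product. For $k=n$ the answer is that they do if and only if every $m$-dimensional subspace contains nonzero vectors from at least $m$ of the cones. This has the form of Hall's (1935) marriage theorem, and we also obtain the analogue of Ore's (1955) deficiency formula.

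The closest earlier results concern a single shock or give sufficient conditions. Amir-Ahmadi and Drautzburg (2021) and Read (2022) check non-emptiness for one shock by linear programming. Read also observes that a shock with at most $n$ restrictions is never refuted, and discusses extensions to further shocks. Applying this observation one shock at a time gives sufficient counting conditions for both of our questions. They are not necessary, and they fail even for the bivariate demand and supply model. Giacomini and Kitagawa (2021) give sufficient conditions for convex identified sets and examples of nonconvex ones. Gafarov, Meier, and Montiel Olea (2025) construct conservative confidence sets for multiple shocks, taking non-emptiness as given. In matrix theory, the case of an identity covariance matrix is the old problem of which sign patterns allow an orthogonal matrix (see Curtis and Shader, 2020). We do not solve that problem. Asking about all covariance matrices at once is what makes an exact answer possible.

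Section 2 introduces the model, the order, and two examples. Section 3 describes the algorithm and the calculation of the order. Section 4 states the main theorems, and Section 5 extends them. Section 6 examines three identification schemes, and Section 7 concludes. Proofs are in the Technical Appendix.

For notation, $P_V$ is the orthogonal projector onto a subspace $V$, $e_i$ is the $i$th coordinate vector, $\mathbf 1$ is a vector of ones, and $a_+=\max\{a,0\}$. We write $x\gg0$ if all entries of $x$ are positive. For a cone $K$, we let $\pm K=K\cup(-K)$, and $K^*=\{w:w'x\ge0\text{ for all }x\in K\}$ is its dual.

## 2 General Setup and Illustrative Examples

Consider the $n$-variable VAR
$$
y_t=A_1y_{t-1}+\ldots+A_py_{t-p}+u_t,\qquad u_t=\Sigma_{tr}\Omega\epsilon_t,\qquad \mathbb E[\epsilon_t\epsilon_t']=I_n .
$$
Here $\Sigma_{tr}$ is the Cholesky factor of the positive definite covariance matrix $\Sigma$ of $u_t$, and $\Omega$ is orthogonal. Write $A=(A_1,\ldots,A_p)$. A column $q_j$ of $\Omega$ gives the impact vector $b_j=\Sigma_{tr}q_j$ and the responses $C_hb_j$, where $C_0=I_n$ and $C_h=\sum_{l=1}^{\min(h,p)}A_lC_{h-l}$.

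### 2.1 Restrictions and Identified Sets

Shocks $j=1,\ldots,k$ are restricted by $b_j\in K_j$, where
$$
K_j=\{b\in\mathbb R^n: Z_jb=0,\ S_jb\ge0\}. \tag{1}
$$
The rows of $Z_j$ and $S_j$ are linear combinations of rows of the $C_h$. They may depend on $A$ but not on $\Sigma$. We impose no rank conditions on them. The identified set is
$$
F^Q(\Sigma)=\{Q=[q_1,\ldots,q_k]: Q'Q=I_k,\ \Sigma_{tr}q_j\in K_j\text{ for all }j\}.
$$
We hold $A$ fixed unless stated otherwise. The restrictions are *irrefutable* if $F^Q(\Sigma)$ is non-empty for every $\Sigma$.

Often the $k$ shocks are auxiliary, with $k\le n-1$, and interest lies in a further shock, labeled $0$, with cone $K_0$. Its identified sets without and with the auxiliary restrictions are
$$
F^q(\Sigma)=\{q:\|q\|=1,\ \Sigma_{tr}q\in K_0\},
$$
$$
F^q_+(\Sigma)=\{q\in F^q(\Sigma): Q'q=0\text{ for some }Q\in F^Q(\Sigma)\}.
$$
The first is the set studied by GMS. The auxiliary restrictions are *redundant* if the two sets agree for every $\Sigma$.

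### 2.2 The Order

A linear subspace $V$ *avoids* a set of shocks $J$ if $V\cap K_j=\{0\}$ for every $j\in J$. Let $\delta(J)$ be the largest dimension of such a subspace. The *order* of the restrictions is
$$
\omega=\max_{\emptyset\ne J\subseteq\{1,\ldots,k\}}\ \big\{|J|+\delta(J)\big\}. \tag{2}
$$
It does not involve $\Sigma$, and it is unchanged by an invertible linear change of variables. The same definition applies to cones in any finite-dimensional space.

To see why the order matters, suppose that the forecast errors lie almost entirely in a subspace $V$ that avoids $J$. It takes $\dim V$ shocks to generate this variation, and none of them can belong to $J$. The model therefore needs $|J|+\dim V$ shocks. Our main result says that there is no other obstruction.

Restrictions are usually reported as a *table*. It has one column per shock, one row for each variable and horizon $h=0,\ldots,H$, and entries $+$, $-$, $0$, or blank. Column $j$ defines a cone $\bar K_j$ of stacked responses in $\mathbb R^{n(H+1)}$. We write $\bar\omega$ for the order of these cones. It depends on the table alone, and blank rows do not affect it (Lemma B4).

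### 2.3 Demand and Supply

Let the first three variables be output, inflation, and the interest rate. Give a demand shock the impact signs $(+,+)$ and a supply shock the signs $(+,-)$ on the first two. A line can avoid either shock, but a plane cannot, and no line avoids both. Thus $\omega=2$. By Theorems 1 and 3 below, these restrictions are irrefutable, and in a three-variable VAR they reveal nothing about the third shock.

Now also sign the interest rate, so that the columns are $(+,+,+)$ and $(+,-,-)$. A plane in $\mathbb R^3$ avoids a shock exactly when its normal vector has that shock's strict sign pattern or the opposite one. Hence $\delta=2$ for each shock, $\delta=1$ for the pair, and $\omega=3$. These restrictions can be informative about a third shock when $n=3$. They become redundant as soon as one unrestricted variable is added to the VAR.

### 2.4 Nonconvexity and Inconsistency with Two Shocks

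Let $n=3$. Give shock $0$ the impact signs $(+,+,+)$ and one auxiliary shock the signs $(+,+,-)$. Each satisfies the Gordan condition of GMS. Suppose that
$$
M=\Sigma^{-1}=\begin{bmatrix}1&0&-1/2\\0&1&1/2\\-1/2&1/2&1\end{bmatrix}.
$$
Consider an impact vector $x\ge0$ with $x'Mx=1$, and let $a=Mx$. The auxiliary shock can be accommodated if and only if $a$ is orthogonal to a nonzero element of its cone. This fails exactly when $a_1$, $a_2$, and $-a_3$ have the same strict sign.

The vectors $x=e_1$ and $x=e_3$ are admissible. Every $x\ne e_1$ near $e_1$ is excluded, because it has $a_1>0$, $a_2=x_2+x_3/2>0$, and $a_3<0$. The identified set of $\theta=x_2+x_3$ therefore contains $1$ and has an isolated point at $0$.

If an estimate $\hat M$ is close to $M$ and $\hat M_{12}>0$, then a fixed neighborhood of $e_1$ is excluded entirely. When $\hat M$ is consistent and $\hat M_{12}$ is asymptotically normal around zero, this event has limiting probability one half. The plug-in estimator of the lower bound of $\theta$ is then inconsistent.

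## 3 Implementation

### 3.1 Constructing an Admissible Rotation

For a cone $K=\{x:Zx=0,\ Sx\ge0\}$, define
$$
L=\{x:Zx=0,\ Sx=0\},\qquad c=S'\mathbf 1,\qquad
\ell=\begin{cases}\dim L&\text{if }K=L,\\ \dim L+1&\text{otherwise.}\end{cases}
$$
Then $c'x=0$ on $L$ and $c'x>0$ on $K\setminus L$. The set $\pm K$ contains a subspace of dimension $\ell$, namely $L$ itself or the span of $L$ and one element of $K\setminus L$.

**Algorithm 1.** Start with $E=\mathbb R^n$ and repeat the following steps until no shock remains.

1. For each remaining shock, form the cone $E\cap\Sigma_{tr}^{-1}K_j$. Select a shock $j$ whose cone has the smallest $\ell$.
2. If this cone is $\{0\}$, drop the shock. If it is a nonzero subspace, let $q_j$ be any unit vector in it. Otherwise, project $\Sigma_{tr}'S_j'\mathbf 1$ onto the cone and normalize the result to obtain $q_j$.
3. Remove $j$ from the list. Unless it was dropped, replace $E$ by $E\cap q_j^\perp$.

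The algorithm uses at most $k^2$ rank calculations and at most $k^2$ convex quadratic programs. Step 1 generalizes the RWZ rule of treating the most restricted shock first. The projection in Step 2 maximizes the sum of the signed responses, in the spirit of the sequential penalty-function method of Mountford and Uhlig (2009). What is new is the guarantee in Theorem 1: if $\omega\le n$, no shock is ever dropped.

### 3.2 Calculating the Order

**Proposition 1.**

*(i) Suppose that each $\pm K_j$ is a subspace, and label the shocks so that the codimensions satisfy $z_1\ge\ldots\ge z_k$. Then $\omega=\max_j\{j+z_j\}$.*

*(ii) Suppose that each $K_j$ is nonzero and contains no line. Then $\omega\ge n$. Equality holds if and only if $\bigcap_j\sigma_jK_j\ne\{0\}$ for every $\sigma\in\{-1,1\}^k$.*

*(iii) Suppose that each $K_j$ contains a nonzero vector that lies in no $\pm K_i$ with $i\ne j$. Then $\omega\ge k$. Equality holds if and only if the sets $\pm K_j$ cover the whole space.*

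*(iv) Consider a table without zero restrictions, with $k\ge2$ columns and $r_j$ signs in column $j$. Suppose that any two columns have equal signs in some row and opposite signs in another. Then $\sum_j2^{1-r_j}\le1$, and*
$$
\bar\omega=k\quad\text{if and only if}\quad\sum_{j=1}^k2^{1-r_j}=1. \tag{3}
$$

*(v) Consider a table without zero restrictions that has $m$ non-blank rows. Let $\varrho$ be the smallest rank of a real $m\times k$ matrix with the strict signs of the table and zeros in the blank cells. Then $\bar\omega\le m+k-\varrho$. Equality holds if the $m$ rows have no blank cells.*

Part (i) covers zero restrictions with sign normalizations. There $\omega\le n$ is the familiar count $z_j\le n-j$ of RWZ and Arias, Rubio-Ramírez, and Waggoner (2018). Our concern is existence; on uniqueness, see Bacchiocchi and Kitagawa (2021).

Part (ii) is the typical case when restrictions extend over many horizons. It is a multi-shock counterpart of the Gordan condition and can be checked by linear programming.

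The hypothesis of part (iv) is the usual requirement that the table tell the shocks apart, as in Assumption 1 of Chan, Matthes, and Yu (2025).

In part (v), the patterns with $\varrho=k$ are the transposed L-matrices of Brualdi and Shader (1995). This part also shows that no simple formula can be expected in general. For a fully signed table with $m,k\ge4$ and $n=m+k-4$, we have $\bar\omega>n$ exactly when $\varrho\le3$. Deciding whether $\varrho\le3$ is NP-hard (Bhangale and Kopparty, 2015).

## 4 Identification Analysis

### 4.1 Non-Emptiness of the Identified Set

The first theorem is the main result of the paper.

**Theorem 1.** *Let $K_1,\ldots,K_k$ be cones of the form (1), with order $\omega$.*

*(i) The set $F^Q(\Sigma)$ is non-empty for every $\Sigma$ if and only if $\omega\le n$. Otherwise it is empty on a non-empty open set of covariance matrices.*

*(ii) Let $\nu(\Sigma)$ be the largest number of the $k$ shocks whose restrictions can be met simultaneously by orthonormal vectors. Then*
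$$
\min_\Sigma\nu(\Sigma)=k-(\omega-n)_+ .
$$
*At every $\Sigma$, Algorithm 1 drops at most $(\omega-n)_+$ shocks.*

*(iii) Let $0\le s\le n-k$. Then $\omega\le n-s$ if and only if, for every $\Sigma$ and every $n\times s$ matrix $Q_0$ with orthonormal columns, some $Q\in F^Q(\Sigma)$ satisfies $Q'Q_0=0$.*

The theorem allows restrictions at any horizons, but the order $\omega=\omega(A)$ may then depend on the lag coefficients. The second theorem removes this dependence.

**Theorem 2.** *Suppose that the restrictions are given by a table, and let $0\le s\le n-k$. Then $\omega(A)\le\bar\omega$ for every $A$. If $H\le p$ and $\bar\omega>n-s$, then $\omega(A)>n-s$ for some stationary $A$.*

Thus a table with $H\le p$ is compatible with every stationary reduced form if and only if $\bar\omega\le n$. For a table of signs that tells all $n$ shocks apart, this is the counting rule (3).

The inequalities in (1) are weak, so one may worry that they can only be met on the boundary. This happens at most on a null set.

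**Proposition 2.** *Suppose that $\omega\le n-s$. For almost every $(\Sigma,Q_0)$, the matrix $Q$ in Theorem 1(iii) can be chosen so that each $\Sigma_{tr}q_j$ lies in the relative interior of $K_j$.*

### 4.2 The Role of Auxiliary Shocks

In the next theorem, $\omega$ is the order of the auxiliary restrictions alone.

**Theorem 3.** *Let $k\le n-1$ and $K_0\ne\{0\}$.*

*(i) If $\omega\le n-1$, then $F^q_+(\Sigma)=F^q(\Sigma)$ for every $\Sigma$. This remains true for restrictions of any form on shock $0$ alone.*

*(ii) If $\omega\ge n$, then $F^q_+(\Sigma)\ne F^q(\Sigma)$ on a non-empty open set of covariance matrices.*

*(iii) Suppose that $\omega\ge n$, that $K_0$ has non-empty interior, and that the restrictions on all $k+1$ shocks are jointly irrefutable. Then along some sequence of covariance matrices, $F^q_+$ is non-empty and its spherical measure tends to zero, while the measure of $F^q$ stays bounded away from zero.*

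*(iv) Suppose that $\omega=n$ and that the auxiliary cones have non-empty interiors. Then for some $\Sigma$ and some cone $K_0$ of the form (1) with non-empty interior, a linear combination of the impact responses to shock $0$ has an identified set that is not an interval.*

Whether auxiliary restrictions are redundant thus does not depend on what is assumed about the shock of interest. Moreover, irrefutable auxiliary sign restrictions preserve the interval property for all $K_0$ and $\Sigma$ only when they are redundant.

### 4.3 Consequences for Inference

Suppose that the auxiliary table has $\bar\omega\le n-1$. Every response or variance share of shock $0$ then has the same identified set as in the single-shock model, at every reduced form. The consistency and coverage results in Theorem 3 of GMS therefore apply to the multi-shock identified set under their own assumptions, and no grid of orthogonal matrices is needed. The same holds for the endpoint formulas of Gafarov, Meier, and Montiel Olea (2018).

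Standard Bayesian output can still change. Let $\pi(q,A,\Sigma)$ be the probability that a uniformly drawn orthonormal completion of $q$ meets the auxiliary restrictions. Under a uniform prior on $\Omega$, imposing these restrictions multiplies the prior density of $(q,A,\Sigma)$ by $\pi$. If the auxiliary cones have non-empty interiors, then $\pi>0$ almost everywhere, by Proposition 2 with $s=1$. The result is the single-shock posterior under another prior with the same null sets. Any narrowing of the credible bands is thus a prior effect of the kind discussed by Baumeister and Hamilton (2015).

## 5 Extensions

**General Convex Restrictions.** The proof of Theorem 1 uses the form (1) only to obtain the vector $c$. For any closed convex cone $K$, let $L=K\cap(-K)$. The cone $K\cap L^\perp$ contains no line, so some $c\in L^\perp$ is strictly positive on its nonzero elements. Theorem 1 therefore holds for all closed convex cones.

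**Restrictions on Structural Equations.** The contemporaneous coefficients of equation $j$ are $(\Sigma_{tr}')^{-1}q_j$, and $(\Sigma_{tr}')^{-1}$ is a square root of $\Sigma^{-1}$. Theorem 1 thus holds unchanged when all restrictions are placed on these coefficients. If restrictions on coefficients and responses are mixed, the cones depend on $\Sigma$. The sufficiency statements then hold at each $\Sigma$ at which the order satisfies the bound. We do not claim necessity in this case.

## 6 Empirical Illustration

The three tables below are modeled on the baseline impact restrictions of well-known studies. Our conclusions concern the tables as displayed. They leave out any supplementary conditions in those studies, such as elasticity bounds or conditions on a residual shock.

### 6.1 Loan Supply Shocks

The first table follows Gambetti and Musso (2017) and has $n=5$.

| | Supply | Demand | Monetary | Loan supply |
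|---|:-:|:-:|:-:|:-:|
| Output | + | + | + | + |
| Inflation | − | + | + | + |
| Short rate | | + | − | + |
| Lending rate | | + | | − |
| Loans | | | | + |

The first three columns are auxiliary and have $m=4$ non-blank rows. Let $W$ have their sign pattern, and suppose that $Wa=0$. The lending-rate row gives $a_2=0$, the short-rate row then gives $a_3=0$, and the output row gives $a_1=0$. Hence $\varrho=3$, and Proposition 1(v) yields $\bar\omega\le4=n-1$. The nine auxiliary signs have no effect on the identified set of the loan supply shock, whatever the data.

### 6.2 Financial Shocks

The second table follows Furlanetto, Ravazzolo, and Sarferaz (2019) and has $n=6$.

| | Supply | Demand | Monetary | Investment | Financial |
|---|:-:|:-:|:-:|:-:|:-:|
| Output | + | + | + | + | + |
| Prices | − | + | + | + | + |
| Interest rate | | + | − | + | + |
| Investment/output | | − | | + | + |
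| Stock prices | + | | | − | + |
| Spread | | | | | |

Counting restrictions is inconclusive here. Whichever auxiliary shock comes last must meet at least three inequalities in a two-dimensional space.

Let $W$ have the pattern of the first four columns, so that $m=5$, and suppose that $Wa=0$. By the stock-price and investment rows, $a_1$, $a_2$, and $a_4$ are all positive, all negative, or all zero. The interest-rate row gives $a_3$ the same sign, and the output row then forces $a=0$. Hence $\varrho=4$ and $\bar\omega\le5=n-1$. The fifteen auxiliary signs are redundant for the financial shock.

### 6.3 Oil Market Shocks

The third table follows the sign restrictions of Kilian and Murphy (2012) and has $k=n=3$.

| | Oil supply | Aggregate demand | Oil-specific demand |
|---|:-:|:-:|:-:|
| Oil production | − | + | + |
| Real activity | − | + | − |
| Oil price | + | + | + |

The sum in (3) is $3/4$, so these signs are refutable.

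The missing pattern $\sigma=(-1,1,1)'$ yields an explicit testable implication. For any one shock, let $x_i$ be $\sigma_i$ times the impact on variable $i$, divided by $\sqrt{\Sigma_{ii}}$. Then $x$ has a non-negative and a non-positive entry. Dropping one of them and applying the Cauchy–Schwarz inequality gives $(\sum_ix_i)^2\le2\sum_ix_i^2$. Summing over the three shocks gives $\sigma'R\sigma\le6$, where $R$ is the correlation matrix of $u_t$. Equivalently,
$$
R_{23}-R_{12}-R_{13}\le 3/2 .
$$

## 7 Conclusion

A single integer settles both questions. Restrictions of order $\omega$ are refutable when $n<\omega$. When $n=\omega$, they are irrefutable but can constrain a further shock. When $n>\omega$, they are compatible with any choice of $n-\omega$ further shocks. Researchers can often calculate the order from their table by hand, and so learn whether auxiliary shocks can add identifying information or only reweight the prior.

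The results concern all covariance matrices at once. When the order condition fails, they do not decide what happens at a particular estimate. They also do not cover restrictions that compare the effects of different shocks.

# Technical Appendix

Section A proves the results in the text, using the lemmas in Section B. Replacing $\Sigma_{tr}$ by another square root of $\Sigma$ applies one orthogonal transformation to all the vectors $q$. We therefore use whichever square root is convenient. For cones inside a subspace $E$, the order is calculated from subspaces of $E$.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

The central fact is that each vector chosen by Algorithm 1 lowers the order along with the dimension.

**Lemma 1.** *Let $K_1,\ldots,K_k$, $k\ge2$, be cones of order $\omega$ in a Euclidean space $E$. Suppose that $1\le\ell_1\le\ell_j$ for all $j$. If $K_1$ is a subspace, let $q$ be any nonzero element of it. Otherwise let $q$ be the projection of $c_1$ onto $K_1$. Then $q\ne0$, and the cones $K_j\cap q^\perp$, $j\ge2$, have order at most $\omega-1$ in $E\cap q^\perp$.*

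**Proof.** Suppose first that $K_1\ne L_1$. A projection onto a convex cone satisfies $(q-c_1)'x\ge0$ for all $x\in K_1$. Hence $q'x\ge c_1'x>0$ on $K_1\setminus L_1$, and in particular $q\ne0$. For $x\in L_1$, the inequality applies to both $x$ and $-x$ and gives $q'x=0$. Therefore
$$
K_1\cap q^\perp=L_1\qquad\text{if }K_1\ne L_1. \tag{A.1}
$$

Let $d=\dim E$. Take a non-empty $J\subseteq\{2,\ldots,k\}$ and a subspace $V\subseteq E\cap q^\perp$ that avoids the cones $K_j\cap q^\perp$, $j\in J$. Then $V$ also avoids the cones $K_j$, $j\in J$. For any $j\in J$, the set $\pm K_j$ contains a subspace of dimension $\ell_j$, which meets $V$ only at zero. Thus
$$
\dim V\le d-\ell_j\le d-\ell_1. \tag{A.2}
$$

*Case (i): $K_1=L_1$.* By (A.2), $\dim V+\dim L_1\le d$. Lemma B1, applied in $E$, gives a subspace $\tilde V$ of the same dimension as $V$ that avoids $J$ and meets $K_1$ only at zero.

*Case (ii): $K_1\ne L_1$.* By (A.2), $\dim V+\dim L_1\le d-1$. Both $V$ and $L_1$ lie in $E\cap q^\perp$. Lemma B1, applied in that space, gives a subspace $\tilde V\subseteq q^\perp$ of the same dimension as $V$ that avoids $J$ and meets $L_1$ only at zero. By (A.1), $\tilde V\cap K_1=\tilde V\cap L_1=\{0\}$.

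In both cases $\tilde V$ avoids $J\cup\{1\}$. Hence $|J|+1+\dim V\le\omega$, which proves the lemma. $\Box$

**Step 1: The algorithm.** We claim that, started from cones of order $\omega$ in a space of dimension $d$, the algorithm drops at most $(\omega-d)_+$ shocks. The proof is by induction on $k$.

If $k=1$, the shock is dropped only if its cone is $\{0\}$, and then $\omega=d+1$.

Let $k\ge2$, and suppose that shock $1$ is selected. If $\ell_1\ge1$, Lemma 1 and the induction hypothesis bound the number of dropped shocks by $((\omega-1)-(d-1))_+=(\omega-d)_+$.

If $\ell_1=0$, every subspace avoids shock $1$. It follows that $\omega\ge d+1$ and that the remaining cones have order at most $\omega-1$. At most $1+(\omega-1-d)=\omega-d$ shocks are dropped. This proves the claim.

The cones $\Sigma_{tr}^{-1}K_j$ have order $\omega$. The claim thus gives the second statement of part (ii), and $\nu(\Sigma)\ge k-(\omega-n)_+$.

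Now suppose that $\omega\le n-s$, and start the algorithm from the orthogonal complement $E$ of the columns of $Q_0$. Intersecting the cones with $E$ cannot raise the order, and $\dim E=n-s$. No shock is dropped, which proves one direction of part (iii).

**Step 2: Unfavorable covariance matrices.** Choose $J$ and a subspace $V$ avoiding it such that $|J|+\dim V=\omega$. Let $U=V^\perp$, so that $u=\dim U=|J|+n-\omega$. Take $\Sigma_\varepsilon$ and $C$ from Lemma B2, with $kC^2\varepsilon^2<1$. Choose $Q_0$ so that $\min\{s,u\}$ of its columns lie in $U$.

Suppose that the restrictions on a subset $J'\subseteq J$ are met by orthonormal vectors $q_j$ that are orthogonal to $Q_0$. For any orthonormal system, the squared norms of the projections onto $U$ sum to at most $u$. Lemma B2 therefore gives
$$
\min\{s,u\}+|J'|(1-C^2\varepsilon^2)\le u .
$$
Since $|J'|$ is an integer, $|J'|\le(u-s)_+$.

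If $\omega>n-s$, then $(u-s)_+<|J|$, so the restrictions on $J$ cannot all be met. This completes part (iii). With $s=0$ we obtain $\nu(\Sigma_\varepsilon)\le k-|J|+u=k-(\omega-n)$. Together with $\nu\le k$, this completes part (ii).

**Step 3: Part (i).** The equivalence follows from part (ii). The matrices with orthonormal columns form a compact set, the cones are closed, and $\Sigma_{tr}$ is continuous in $\Sigma$. The set of $\Sigma$ with $F^Q(\Sigma)\ne\emptyset$ is therefore closed among positive definite matrices, and its complement is open. $\Box$

### A.2 Proof of Theorem 2

Let $\Gamma=[C_0',\ldots,C_H']'$. This matrix is injective, and $K_j=\{b:\Gamma b\in\bar K_j\}$. If $V$ avoids the cones $K_j$, $j\in J$, then $\Gamma V$ avoids the cones $\bar K_j$, $j\in J$. Hence $\omega(A)\le\bar\omega$.

Suppose that $\bar\omega>n-s$. For some $J$, a subspace $\bar V\subseteq\mathbb R^{n(H+1)}$ of dimension $m=n-s+1-|J|$ avoids the cones $\bar K_j$, $j\in J$. Note that $1\le m\le n$. By Lemma B1 we may assume that $\bar V$ meets $\{0\}\times\mathbb R^{nH}$ only at zero. It is then a graph,
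$$
\bar V=\{(v,G_1v,\ldots,G_Hv):v\in V\},
$$
for an $m$-dimensional subspace $V\subseteq\mathbb R^n$ and some $n\times n$ matrices $G_h$.

Because $H\le p$, we can define $A_h=G_h-\sum_{l=1}^{h-1}A_lG_{h-l}$ for $h\le H$ and set the remaining lag matrices to zero. Then $C_h=G_h$ for $1\le h\le H$. Thus $V$ avoids $J$, and $\omega(A)\ge n-s+1$.

Finally, replace each $A_l$ by $\tau^lA_l$ with $\tau>0$. This multiplies $C_h$ by $\tau^h$ and leaves every $K_j$ unchanged. The VAR is stationary for small $\tau$. $\Box$

### A.3 Proof of Proposition 2

Partition a nonsingular $n\times n$ matrix as $B=[B_0,b_1,\ldots,b_k,B_2]$, where $B_0$ has $s$ columns. Define
$$
\Psi(B)=\big(BB',\ (BB')_{tr}^{-1}B_0\big).
$$
This is a smooth map into the manifold of pairs $(\Sigma,Q_0)$.

For each choice $G$ of faces $G_j$ of the cones $K_j$, let $N_G$ be the set of nonsingular $B$ such that each $b_j$ lies in the relative interior of $G_j$. There are finitely many sets $N_G$, and each is an open subset of a linear space. By Theorem 1(iii), their images cover all pairs $(\Sigma,Q_0)$. By Sard's theorem, almost every pair is a regular value of the restriction of $\Psi$ to every $N_G$.

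Fix such a pair and a preimage $B\in N_G$. Let $D$ have a relative interior point of $K_j$ in the position of each $b_j$, and zeros elsewhere. At $(B,0)$, the map $(\tilde B,t)\mapsto\Psi(\tilde B+tD)$ has a surjective derivative with respect to $\tilde B\in N_G$. For small $t>0$, the implicit function theorem gives $B_t\in N_G$ with $\Psi(B_t+tD)=(\Sigma,Q_0)$.

Each restricted column of $B_t+tD$ is the sum of an element of $K_j$ and a relative interior point of $K_j$. It therefore lies in the relative interior. The corresponding columns of the orthogonal matrix $\Sigma_{tr}^{-1}(B_t+tD)$ form the required $Q$. $\Box$

### A.4 Proof of Theorem 3

**Part (i).** Apply Theorem 1(iii) with $s=1$.

**Part (ii).** Since $\omega\ge n$, some $J$ is avoided by a subspace $V$ of dimension exactly $n-|J|$. For any such $V$, let $U=V^\perp$ and take $R_\varepsilon$ and $\Sigma_\varepsilon$ from Lemma B2. As in Step 2 of Section A.1, every $q\in F^q_+(\Sigma_\varepsilon)$ satisfies $\|P_Uq\|^2+|J|(1-C^2\varepsilon^2)\le\dim U=|J|$. That is,
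$$
\|P_Uq\|^2\le|J|C^2\varepsilon^2. \tag{A.3}
$$

Fix a nonzero $b_0\in K_0$. By Lemma B1 we can choose $V$ with $b_0\notin V$. The unit vector $q_\varepsilon$ in the direction of $R_\varepsilon^{-1}b_0=P_Vb_0+\varepsilon^{-1}P_Ub_0$ belongs to $F^q(\Sigma_\varepsilon)$, and $\|P_Uq_\varepsilon\|\to1$. It violates (A.3) for small $\varepsilon$. By the compactness argument in Step 3 of Section A.1, the set of $\Sigma$ at which the impact direction $b_0$ is excluded is open.

**Part (iii).** Take $J$ and $V$ as at the start of part (ii). The subspace $V$ must contain a nonzero $v\in K_0$. Otherwise the $k+1$ cones would have order at least $n+1$, contradicting Theorem 1(i). Extend $v$ to a basis of $V$ and move $v$ slightly into the interior of $K_0$. By Lemma B1 the resulting subspace, again called $V$, still avoids $J$.

The set $F^q_+(\Sigma_\varepsilon)$ is non-empty by assumption, and its measure tends to zero by (A.3).

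The unit vectors $q$ with $P_Vq$ in the interior of $K_0$ form a non-empty open subset of the sphere. For each of them, $R_\varepsilon q\in K_0$ when $\varepsilon$ is small. By Fatou's lemma, the lower limit of the measure of $F^q(\Sigma_\varepsilon)$ is positive.

**Part (iv).** Let $X$ be the set of unit vectors that are orthogonal to some element of $F^Q(\Sigma)$. It is closed and symmetric. By part (ii) with $K_0=\mathbb R^n$, it is a proper subset of the sphere for an open set of $\Sigma$.

By Proposition 2 with $s=0$, we can fix a $\Sigma$ in this open set at which some $Q$ has all its impact vectors in the interiors of their cones. Small rotations of $Q$ remain admissible, so $X$ has an interior point $x$.

Take a unit vector $z\notin X$. On the half circle from $x$ through $z$ to $-x$, choose $y\in X$ strictly between $z$ and $-x$. This is possible because $-x$ is also an interior point of $X$. Write the arc from $x$ to $y$ as $\{f_1\cos t+f_2\sin t:|t|\le t_0\}$, where $0<t_0<\pi/2$ and $f_1,\ldots,f_n$ is an orthonormal basis. Define $K_0$ by
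$$
\Sigma_{tr}^{-1}K_0=\{q:\ |f_2'q|\le(\tan t_0)f_1'q,\ \ |f_i'q|\le\eta f_1'q\text{ for }i\ge3\}.
$$

For $\eta=0$, the only unit vector in this cone with $f_2'q=f_2'z$ is $z$. By compactness, for small $\eta>0$ no element of $X$ in the cone has $f_2'q=f_2'z$. Yet $x$ and $y$ belong to $F^q_+(\Sigma)$, and $f_2'z$ lies strictly between $f_2'x$ and $f_2'y$. The identified set of $f_2'\Sigma_{tr}^{-1}b_0$ is therefore not an interval. $\Box$

### A.5 Proof of Proposition 1

**Part (i).** Counting dimensions gives $\delta(J)\le\min_{j\in J}z_j$, and repeated use of Lemma B1 gives equality. Among sets $J$ with largest element $j$, the sum $|J|+\delta(J)$ is maximized by $J=\{1,\ldots,j\}$.

**Part (ii).** Here $L_j=\{0\}$. The hyperplane $c_j^\perp$ avoids shock $j$, so $\omega\ge n$.

Suppose that $\omega>n$. Then some $V$ avoids some $J$ with $\dim V^\perp<|J|$. Lemma B3 gives vectors $w_j\in V^\perp$, $j\in J$, that are strictly positive on $K_j\setminus\{0\}$. They must satisfy $\sum_{j\in J}a_jw_j=0$ for some $a\ne0$. Choose $\sigma$ so that $\sigma_j$ is the sign of $a_j$ whenever $a_j\ne0$. A nonzero $x\in\bigcap_j\sigma_jK_j$ would give
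$$
0=\sum_{j\in J}|a_j|\,w_j'(\sigma_jx)>0 .
$$
Hence this intersection is $\{0\}$.

Conversely, suppose that $\bigcap_j\sigma_jK_j=\{0\}$ for some $\sigma$. The dual of an intersection of polyhedral cones is the sum of their duals, so $\sum_j\sigma_jK_j^*=\mathbb R^n$. We can thus find $v_j\in K_j^*$ with $\sum_j\sigma_j(c_j+v_j)=0$. Each $c_j+v_j$ is strictly positive on $K_j\setminus\{0\}$, and these vectors span at most $k-1$ dimensions. The orthogonal complement of their span avoids all $k$ shocks, so $\omega\ge n+1$.

**Part (iii).** Taking $J=\{1,\ldots,k\}$ shows that $\omega\ge k$, and that $\omega>k$ if some vector lies in no $\pm K_j$.

Now assume that the sets $\pm K_j$ cover the space. Suppose that $V$ avoids a non-empty $J$ and that $\dim V>k-|J|$. Then $V$ contains a nonzero $v$ with $c_i'v=0$ for all $i\notin J$. Let $I=\{i:v\in\pm K_i\}$. This set is disjoint from $J$, and therefore $v\in L_i$ for every $i\in I$.

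Take any vector $x$. The cones are closed, so for large $\tau$ the vector $x+\tau v$ lies in no $\pm K_i$ with $i\notin I$. It then lies in $\pm K_i$ for some $i\in I$, and so does $x$, because $v\in L_i$. Thus the sets $\pm K_i$, $i\in I$, already cover the space. This contradicts the hypothesis for any $j\in J$. Hence $\omega=k$.

**Part (iv).** Consider the vectors whose entries are all $\pm1$. The set $\pm\bar K_j$ contains a fraction $2^{1-r_j}$ of them. By hypothesis, none of them lies in two of these sets. This proves the inequality and verifies the hypothesis of part (iii). Each $\pm\bar K_j$ is a union of closed orthants, so the sets cover the space exactly when the fractions sum to one.

**Part (v).** By Lemma B4 we may work in $\mathbb R^m$. Suppose that $V$ avoids $J$. For each $j\in J$, Lemma B3 gives a vector $w_j\in V^\perp$ with the strict signs of column $j$ and zeros in its blank cells. Complete these vectors to a matrix $W$ with the pattern of the table. Then
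$$
\varrho\le\operatorname{rank}W\le(m-\dim V)+(k-|J|),
$$
which is the stated bound.

If there are no blank cells, take $W$ of rank $\varrho$. Its $j$th column is strictly positive on $\bar K_j\setminus\{0\}$. The null space of $W'$ therefore avoids all $k$ shocks, and it has dimension $m-\varrho$. $\Box$

## B Additional Technical Lemmas

**Lemma B1.** *Suppose that a subspace $V$ of a Euclidean space $E$ avoids finitely many closed cones. Then so does the span of any sufficiently small perturbation of a basis of $V$. If $L\subseteq E$ is a subspace with $\dim V+\dim L\le\dim E$, the perturbation can be chosen in $E$ so that its span meets $L$ only at zero.*

**Proof.** The case $V=\{0\}$ is trivial. Otherwise let the columns of $Y$ be a basis of $V$. The compact set $\{Ya:\|a\|=1\}$ is disjoint from the closed cones, so it has positive distance from them. This remains true for all $\tilde Y$ near $Y$.

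Let the columns of $Y_L$ be a basis of $L$. The Gram determinant of $[\tilde Y,Y_L]$ is a polynomial in the columns of $\tilde Y$, which range over $E$. By the dimension condition it is not identically zero. It is therefore nonzero at points arbitrarily close to $Y$. $\Box$

**Lemma B2.** *Suppose that $V$ avoids $J$. Let $U=V^\perp$, $R_\varepsilon=P_V+\varepsilon P_U$, and $\Sigma_\varepsilon=R_\varepsilon^2$ for $\varepsilon>0$. There is a constant $C$, independent of $\varepsilon$, such that $\|P_Vq\|\le C\varepsilon$ for every unit vector $q$ with $R_\varepsilon q\in\bigcup_{j\in J}K_j$.*

**Proof.** The function $\|P_Ub\|$ is positive on the compact set of unit vectors in $\bigcup_{j\in J}K_j$. Hence, for some $C$, we have $\|P_Vb\|\le C\|P_Ub\|$ on these cones. For $b=R_\varepsilon q$ we have $P_Vb=P_Vq$ and $\|P_Ub\|\le\varepsilon$. $\Box$

**Lemma B3.** *If $V\cap K_j=\{0\}$, there are vectors $\lambda\gg0$ and $\mu$ such that $w_j=S_j'\lambda+Z_j'\mu\in V^\perp$. This vector satisfies $w_j'x>0$ for all $x\in K_j\setminus L_j$.*

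**Proof.** Stiemke's theorem states that a subspace containing no nonzero non-negative vector is orthogonal to some $\lambda\gg0$. Apply it to the subspace $S_j(V\cap\ker Z_j)$. Then
$$
S_j'\lambda\in(V\cap\ker Z_j)^\perp=V^\perp+\operatorname{range}(Z_j'),
$$
which gives $\mu$. The last claim holds because $w_j'x=\lambda'S_jx$ on $K_j$. $\Box$

**Lemma B4.** *Deleting the blank rows of a table does not change $\bar\omega$.*

**Proof.** The kernel of the map that deletes these coordinates lies in every $\bar K_j$. The map is thus injective on any subspace that avoids a non-empty $J$, and the image of that subspace avoids $J$ in the smaller table. Conversely, a subspace that avoids $J$ in the smaller table still does so after it is padded with zeros. $\Box$
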